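# Fully Calibrated Multi-Task Feature Learning: Every Stationary Point Attains the Known-Noise Minimax Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calibration is meant to let regression tasks share features when their noise levels are different and unknown. The guarantees for existing calibrated models fall short of this aim. They are governed by the noisiest task, and they ask each task for about as many samples as the joint model has parameters. In this paper, we propose a formulation that is equivariant under rescaling each task separately. It is non-convex, but we prove that all of its stationary points are statistically optimal. Measure the squared error of each task in units of its own noise variance, and cap it at one. For $m$ tasks with $n$ samples each in dimension $d$, the average error is $O(r(m+\log d)/(mn))$ if the tasks share $r$ coordinates, and $O(r(m+d)/(mn))$ if they share an $r$-dimensional subspace. These rates cannot be improved even when the noise levels are known. They require no task diversity, no bound on the weights and no knowledge of $r$, and they tolerate corrupted tasks. We also give an algorithm that attains them in polylogarithmically many rounds of single-task ridge regression.

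## Categories and Subject Descriptors

I.2.6 [**Artificial Intelligence**]: Learning

## Keywords

Multi-task learning; calibration; heterogeneous noise; stationary points; minimax rate

## 1. INTRODUCTION

Multi-task feature learning pools many small data sets to find the few features on which all of them depend. The features may be coordinates of the input [13] or linear combinations of coordinates [1]. With $r$ shared features, the joint model has about $rp$ degrees of freedom, where $p=m+\log d$ in the first case and $p=m+d$ in the second. One therefore hopes that order $rp$ samples in total will suffice.

Real tasks, however, differ in their noise levels. Liu et al. [11] address this with Calibrated Multivariate Regression (CMR), which gives each task a square-root loss [2]. Gong et al. [7] treat task-specific designs, add a squared norm regularizer to obtain a fast dual algorithm, and leave the statistical analysis for future work. Both papers observe that calibration improves prediction. The bound proved in [11], however, is
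$$\|\widehat W-W^\star\|_F^2=O(\sigma_{\max}^2rp/n),$$
the same as without calibration. It gives an accurate task no credit for being accurate, and it requires order $rp$ samples *per task*.

Work on small tasks has mostly assumed a common noise level, or a common bound on the noise, together with bounded weights or a task diversity condition [3, 15, 17, 18]. See [4, 5] for recent progress. Removing these assumptions leads to a circular problem. A task with far fewer than $d$ samples cannot estimate its noise level until the features are known, yet the noise levels determine how the tasks should be weighted when the features are learned.

In this paper, we show that this circularity costs only a constant factor. Our contributions are as follows:

(1) We propose a smooth formulation in which every stationary point satisfies, with high probability,
$$\sum_{i=1}^m n_i\min\left\{1,\frac{\|\widehat{\mathbf w}_i-\mathbf w_i^\star\|^2}{\sigma_i^2}\right\}=O(rp).$$
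The sample sizes $n_i$, the noise levels $\sigma_i$ and the magnitudes of the weights are arbitrary.

(2) We extend the bound to every point of the parameter space, through a computable certificate, and to misspecified or corrupted responses.

(3) We give an algorithm that attains the bound, with $\sigma_i^2+\delta\|\mathbf w_i^\star\|^2$ in place of $\sigma_i^2$. Its iteration count is polylogarithmic in the problem size and logarithmic in $1/\delta$.

(4) We prove a matching lower bound for estimators that know all the noise levels.

To our knowledge, no efficient estimator was previously known to satisfy such a bound.

Section 2 states the model. Section 3 presents the formulation, its analysis and the algorithm. Section 4 proves the lower bound, and Section 5 concludes.

## 2. PRELIMINARIES

Task $i\in\{1,\dots,m\}$ has a design $X_i\in\mathbb R^{n_i\times d}$ and a nonzero response
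$$\mathbf y_i=X_i\mathbf w_i^\star+\boldsymbol\epsilon_i+\boldsymbol\zeta_i. \tag{1}$$
Here $\boldsymbol\epsilon_i$ is noise, with level $\sigma_i=\|\boldsymbol\epsilon_i\|/\sqrt{n_i}$. The vector $\boldsymbol\zeta_i$ is an arbitrary perturbation that may depend on all the data; it is zero in the usual linear model. We write $N=\sum_in_i$, and $n(J)=\sum_{i\in J}n_i$ for a set $J$ of tasks.

The columns of $W^\star=[\mathbf w_1^\star,\dots,\mathbf w_m^\star]$ lie in an unknown subspace $V$ of dimension $r\ge1$. We treat two settings together.

| | Feature selection | Subspace learning |
|---|---|---|
| $V$ | a coordinate subspace | any subspace |
| $p$ | $m+\log d$ | $m+d$ |
| cone $\mathcal K$ of $d\times d$ matrices | nonnegative diagonal | positive semidefinite |
| $\mathcal P(Z)$ | diagonal part of $Z$ | $Z$ |
| norm $\Omega$ | sum of row norms | trace norm |
| dual norm $\Omega^\circ$ | largest row norm | spectral norm |

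In both settings, the Cauchy–Schwarz inequality and duality give, for $S\in\mathcal K$,
$$\Omega(S^{1/2}U)\le\sqrt{\operatorname{Tr}S}\,\|U\|_F,\qquad \|S^{1/2}Z\|_F\le\sqrt{\operatorname{Tr}S}\;\Omega^\circ(Z). \tag{2}$$

**Assumption 1.** *The rows of all the designs are independent. For some $K\ge1$, every row $\mathbf x$ and every $\mathbf u\in\mathbb R^d$ satisfy*
$$\mathbb E\,e^{\langle\mathbf x,\mathbf u\rangle}\le e^{K^2\|\mathbf u\|^2/2},\qquad \mathbb E|\langle\mathbf x,\mathbf u\rangle|\ge\|\mathbf u\|/K.$$
*The collection $(\boldsymbol\epsilon_1,\dots,\boldsymbol\epsilon_m)$ is independent of the designs.*

This covers centered sub-Gaussian designs whose covariances vary between tasks and have bounded condition numbers and scales. The noise may be biased, heavy-tailed and dependent across tasks.

Our formulation has a precision parameter $\delta\in[0,m/N]$. Put
$$s_i^2=\sigma_i^2+\delta\|\mathbf w_i^\star\|^2,\qquad \gamma_i=\frac{\|\boldsymbol\zeta_i\|}{\sqrt{n_i}\,s_i},$$
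and assume $s_i>0$. The *calibrated loss* and the target bound are
$$\mathcal L(W)=\sum_in_i\min\left\{1,\frac{\|\mathbf w_i-\mathbf w_i^\star\|^2}{s_i^2}\right\},\qquad \mathcal B=rp+\sum_in_i\min\{1,\gamma_i^2\}. \tag{3}$$
Some cap on the loss is necessary. In subspace learning, a task with $n_i<d$ may be the only one with nonzero weights, and its component in $\ker X_i$ is then unidentifiable.

Randomness enters the upper bounds only through the following lemma, which is proved in Appendix A. Let $\Xi$ have columns $\boldsymbol\xi_i=X_i^T\boldsymbol\epsilon_i/\|\boldsymbol\epsilon_i\|$, with $\boldsymbol\xi_i=\mathbf 0$ if $\boldsymbol\epsilon_i=\mathbf 0$.

**Lemma 1.** *Under Assumption 1, there is $C_1=C_1(K)\ge1$ such that the following hold with probability at least $1-3e^{-p}$.*

*(a) $\Omega^\circ(\Xi)\le C_1\sqrt p$.*

*(b) For every $D=[\mathbf d_1,\dots,\mathbf d_m]$,*
$$\sum_i\|X_i\mathbf d_i\|\ge\frac1K\sum_i\sqrt{n_i}\,\|\mathbf d_i\|-C_1\sqrt p\;\Omega(D).$$

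*(c) For every set $J$ of tasks, every integer $j\ge1$, every $S\in\mathcal K$ with $S\preceq I$ and $\operatorname{Tr}S\le j$, and all $\|\mathbf u_i\|\le1$,*
$$\sum_{i\in J}\|X_iS^{1/2}\mathbf u_i\|^2\le C_1^2\,(n(J)+pj).$$

## 3. FORMULATION AND EFFICIENT OPTIMIZATION ALGORITHM

The CMR model minimizes $\sum_i\|X_i\mathbf w_i-\mathbf y_i\|+\lambda\Omega(W)$. As explained in [7, 11], this is weighted least squares with weights proportional to $1/\sigma_i$. Its regularizer still compares the weights of different tasks in their original units. We remove the units from both terms.

Represent the shared features by a matrix $\Sigma\in\mathcal K$, and let each task solve the ridge regression
$$q_i(\Sigma)=\min_{\mathbf w\in\operatorname{range}\Sigma}\left\{\frac1{n_i}\|X_i\mathbf w-\mathbf y_i\|^2+\delta\|\mathbf w\|^2+\mathbf w^T\Sigma^+\mathbf w\right\}, \tag{4}$$
where $\Sigma^+$ is the pseudo-inverse. Denote the minimizers by $W(\Sigma)=[\mathbf w_1(\Sigma),\dots,\mathbf w_m(\Sigma)]$. We propose
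$$\min_{\Sigma\in\mathcal K}\ \Phi(\Sigma)=\sum_{i=1}^mn_i\log q_i(\Sigma)+\lambda\log\det(I+\Sigma),\qquad\lambda=\alpha p. \tag{5}$$
Multiplying $\mathbf y_i$ by a nonzero scalar shifts $\Phi$ by a constant and multiplies $\mathbf w_i(\Sigma)$ by that scalar.

The term $\delta\|\mathbf w\|^2$ serves the same purpose as the squared norm regularizer in [7]. It is not needed statistically, but it enables fast optimization.

Throughout, $\alpha\ge\alpha_0(K)$ is a sufficiently large constant. Unnumbered constants $C,c>0$ depend only on $K$ and $\alpha$. Numbered constants depend only on $K$.

### 3.1 The Dual Form and a Certificate

Set
$$A_i=\begin{bmatrix}X_i/\sqrt{n_i}\\ \sqrt\delta\,I\end{bmatrix},\qquad \mathbf b_i=\begin{bmatrix}\mathbf y_i/\sqrt{n_i}\\ \mathbf 0\end{bmatrix},\qquad \boldsymbol\theta_i=(I+A_i\Sigma A_i^T)^{-1}\mathbf b_i,$$
and let $\mathbf g_i=A_i^T\boldsymbol\theta_i$ and $\pi_i=\|\Sigma^{1/2}\mathbf g_i\|$. The dual form of ridge regression gives
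$$\mathbf w_i(\Sigma)=\Sigma\mathbf g_i,\qquad \boldsymbol\theta_i=\mathbf b_i-A_i\mathbf w_i(\Sigma),\qquad q_i=\mathbf b_i^T\boldsymbol\theta_i=\|\boldsymbol\theta_i\|^2+\pi_i^2. \tag{6}$$
Thus $q_i$ is positive, smooth and nonincreasing on the positive semidefinite cone, with gradient $-\mathbf g_i\mathbf g_i^T$. Define
$$M=(I+\Sigma)^{-1},\qquad \mathbf h_i=\frac{M^{-1/2}\mathbf g_i}{\sqrt{q_i}},\qquad H=\mathcal P\Big(\sum_in_i\mathbf h_i\mathbf h_i^T\Big),$$
$$k=\operatorname{Tr}(I-M),\qquad R=\sum_in_i\pi_i^2/q_i.$$
The number $k$ is the effective number of features in $\Sigma$. On the linear span of $\mathcal K$,
$$\nabla\Phi=M^{1/2}(\lambda I-H)M^{1/2},\qquad \langle\nabla\Phi,\Sigma\rangle=\lambda k-R.$$
Hence $\Sigma$ is a first-order stationary point of Eq. (5) if and only if $H\preceq\lambda I$ and $R=\lambda k$.

Let $Q$ be the spectral projector of $H$ for the eigenvalues larger than $\alpha\lambda$. Our certificate is
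$$\mathcal V(\Sigma)=\operatorname{Tr}(QH)+\max\{0,\lambda k-2R\}. \tag{7}$$
It can be computed from the data, and it vanishes at every stationary point.

### 3.2 Statistical Properties

**Theorem 1.** *On the event of Lemma 1, every $\Sigma\in\mathcal K$ satisfies*
$$\mathcal L(W(\Sigma))+pk\le C\,(\mathcal B+\mathcal V(\Sigma)).$$
*In particular, if all $\boldsymbol\zeta_i=\mathbf 0$, every stationary point of Eq. (5) has $\mathcal L(W(\Sigma))\le Crp$ and $k\le Cr$.*

**Proof.** Write $\mathbf b_i=A_i\mathbf w_i^\star+\mathbf e_i+\mathbf f_i$, where
$$\mathbf e_i=\begin{bmatrix}\boldsymbol\epsilon_i/\sqrt{n_i}\\-\sqrt\delta\,\mathbf w_i^\star\end{bmatrix},\qquad \mathbf f_i=\begin{bmatrix}\boldsymbol\zeta_i/\sqrt{n_i}\\ \mathbf 0\end{bmatrix}.$$
Then $\|\mathbf e_i\|=s_i$ and $\|\mathbf f_i\|=s_i\gamma_i$. Let $\Delta_i=\mathbf w_i(\Sigma)-\mathbf w_i^\star$, and define the true and empirical errors $\rho_i,t_i\ge0$ by
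$$\rho_i^2=\|\Delta_i\|^2+\pi_i^2,\qquad t_i^2=\|A_i\Delta_i\|^2+\pi_i^2.$$
We omit the index $i$ in calculations that concern one task.

*Step 1: the normalized errors lie in a common ellipsoid.* Let $P$ be the orthogonal projector onto $M^{1/2}V$, and put
$$S=I-M+M^{1/2}PM^{1/2}.$$
Then $S\in\mathcal K$ and $\operatorname{Tr}S\le k+r$. Define
$$\mathbf v=M^{1/2}\mathbf w^\star,\qquad \mathbf z=(I-M)^{1/2}(M^{-1}\mathbf g-\mathbf w^\star).$$
Since $\Sigma=(I-M)M^{-1}$ and $P\mathbf v=\mathbf v$, we have
$$\Delta=(I-M)^{1/2}\mathbf z-M^{1/2}P\mathbf v,\qquad \|\mathbf z\|^2+\|\mathbf v\|^2=\rho^2. \tag{8}$$
To check the second identity, work in an eigenbasis of $\Sigma$. For an eigenvalue $x$, it reads
$$\frac{x}{1+x}\big((1+x)g-w\big)^2+\frac{w^2}{1+x}=(xg-w)^2+xg^2.$$
Any matrix $B$ maps the unit ball onto the same ellipsoid as $(BB^T)^{1/2}$. Applying this to $B=[(I-M)^{1/2},\,-M^{1/2}P]$ gives
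$$\Delta_i=\rho_iS^{1/2}\mathbf u_i\quad\text{for some }\|\mathbf u_i\|\le1. \tag{9}$$

*Step 2: few tasks are overfitted.* Let $J_0=\{i:\rho_i>4Kt_i\}$. For $i\in J_0$ we have $\pi_i\le\rho_i/4$, so $\|\Delta_i\|\ge\rho_i/2$. We also have $\|X_i\Delta_i\|\le\sqrt{n_i}\,\rho_i/(4K)$.

Take $\mathbf d_i=\sqrt{n_i}\,\Delta_i/\rho_i$ on $J_0$ and $\mathbf d_i=\mathbf 0$ elsewhere. Eqs. (2) and (9) give $\Omega(D)\le\sqrt{(k+r)n(J_0)}$. By Lemma 1(b),
$$\frac{n(J_0)}{4K}\ge\frac{n(J_0)}{2K}-C_1\sqrt{p(k+r)n(J_0)}.$$
Therefore
$$n(J_0)\le16K^2C_1^2\,p(k+r). \tag{10}$$

*Step 3: the error of one task.* Define
$$a_i=\|P\mathbf h_i\|,\qquad \nu_i=\frac{\|S^{1/2}\boldsymbol\xi_i\|}{\sqrt{n_i}}+\sqrt\delta,\qquad \omega_i=a_i+\nu_i+\gamma_i.$$
Call task $i$ *regular* if $i\notin J_0$ and $\omega_i\le1/(32K)$.

By Eq. (6), $\boldsymbol\theta=\mathbf e+\mathbf f-A\Delta$ and $\pi^2=\langle\mathbf g,\mathbf w^\star\rangle+\langle\boldsymbol\theta,A\Delta\rangle$. It follows that
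$$t^2=\langle\mathbf g,\mathbf w^\star\rangle+\langle\mathbf e+\mathbf f,A\Delta\rangle, \tag{11}$$
$$q=\|\mathbf e+\mathbf f\|^2-2\langle\mathbf e+\mathbf f,A\Delta\rangle+t^2. \tag{12}$$
Eq. (8) gives
$$\langle\mathbf g,\mathbf w^\star\rangle=\sqrt q\,\langle P\mathbf h,\mathbf v\rangle\le\sqrt q\,a\rho.$$
Since $A^T\mathbf e=\sigma\boldsymbol\xi/\sqrt n-\delta\mathbf w^\star$, Eq. (9) gives $|\langle\mathbf e,A\Delta\rangle|\le s\nu\rho$. Also, $|\langle\mathbf f,A\Delta\rangle|\le s\gamma t$.

The number $\sqrt q$ is the norm of the vector $(\boldsymbol\theta,\Sigma^{1/2}\mathbf g)$, so the triangle inequality gives $|\sqrt q-s|\le s\gamma+t$.

For a regular task, $\rho\le4Kt$, and Eq. (11) implies
$$t\le4K\big(a(s+s\gamma+t)+s\nu\big)+s\gamma\le\frac t8+\frac{33}{8}Ks\omega.$$
Thus $t\le5Ks\omega$ and $\rho\le20K^2s\omega$. Both $\sqrt q$ and $\|\mathbf e+\mathbf f\|$ are then at least $s/2$. Eq. (12) gives
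$$\big|q-\|\mathbf e+\mathbf f\|^2\big|\le2s\nu\rho+2s\gamma t+t^2.$$
Combining these bounds, every regular task satisfies
$$\frac{\rho_i^2}{s_i^2}+\frac{\pi_i^2}{q_i}+\left|\log\frac{q_i}{\|\mathbf e_i+\mathbf f_i\|^2}\right|\le C_2\,\omega_i^2. \tag{13}$$

*Step 4: summing over the tasks.* The projector $P$ has rank $r$, and it is diagonal in the feature selection setting. Since $H\preceq\alpha\lambda I+QH$,
$$\sum_in_ia_i^2=\operatorname{Tr}(PH)\le\alpha\lambda r+\mathcal V.$$
By Eq. (2), Lemma 1(a) and $\delta N\le m\le p$,
$$\sum_in_i\nu_i^2\le2C_1^2p(k+r)+2p.$$
Let $J$ be the set of irregular tasks. Every task in $J\setminus J_0$ has $\min\{1,\omega_i^2\}>(32K)^{-2}$. The last two displays and Eq. (10) therefore yield
$$E:=n(J)+\sum_{i\notin J}n_i\omega_i^2\le C_3\,(pk+\alpha\lambda r+\mathcal B+\mathcal V). \tag{14}$$
Every task has $\pi_i^2\le q_i$, so Eq. (13) gives $R\le(1+C_2)E$. By the definition of $\mathcal V$,
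$$\alpha pk=\lambda k\le2R+\mathcal V\le2(1+C_2)C_3\,(pk+\alpha\lambda r+\mathcal B+\mathcal V)+\mathcal V.$$
Choose $\alpha_0\ge4(1+C_2)C_3$, so that the term in $pk$ can be absorbed on the left. Since $\alpha\lambda r\le\alpha^2\mathcal B$, we conclude that
$$pk+E\le C(\mathcal B+\mathcal V). \tag{15}$$
Finally, Eq. (13) and $\|\Delta_i\|\le\rho_i$ give $\mathcal L(W(\Sigma))\le(1+C_2)E$. □

**Remark 1.** Suppose $n_i=n$ and $\boldsymbol\zeta_i=\mathbf 0$. If $m\ge\log d$ in feature selection, or $m\ge d$ in subspace learning, the average capped error is $O(r/n)$. This is the order attained when the features are given in advance. In the regime $n>Crp$ considered in [11], the cap is inactive for every task. For $\delta=0$, the theorem then gives $\sum_i\|\Delta_i\|^2/\sigma_i^2\le Crp/n$.

**Remark 2.** Replacing the responses of a set $O$ of tasks by arbitrary vectors adds at most $n(O)$ to $\mathcal B$. Weights that lie only approximately in $V$ are also covered: put their component outside $V$, multiplied by $X_i$, into $\boldsymbol\zeta_i$.

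The proof also shows that the features themselves are recovered. For a set $J$ of tasks, let
$$\mathcal I_J=\sum_{i\in J}n_i\,\mathbf w_i^\star(\mathbf w_i^\star)^T/s_i^2,$$
and write $\mathcal I$ for the sum over all tasks.

**Corollary 1.** *Assume the event of Lemma 1, all $\boldsymbol\zeta_i=\mathbf 0$, and $\mathcal V(\Sigma)\le rp$. Let $\widehat V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues at least one. Then $\dim\widehat V\le Cr$. Suppose also that, for some $\eta>0$, we have $\mathcal I_{J^c}\succeq\eta\,\mathcal I$ whenever $n(J)\le Crp$. Then*
$$\sum_{i=1}^m n_i\,\frac{\operatorname{dist}(\mathbf w_i^\star,\widehat V)^2}{s_i^2}\le\frac{Crp}{\eta}.$$

**Proof.** We have $\dim\widehat V\le2k$. Let $\Pi$ be the projector onto $\widehat V^\perp$. Then $\Pi\preceq2M$, so Eq. (8) gives $\|\Pi\mathbf w_i^\star\|^2\le2\rho_i^2$. For the set $J$ of irregular tasks, Eqs. (13) and (15) give $n(J)\le Crp$ and $\operatorname{Tr}(\Pi\,\mathcal I_{J^c})\le Crp$. Hence $\operatorname{Tr}(\Pi\,\mathcal I)\le Crp/\eta$. □

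This bound has no cap and includes every task. The tasks enter with inverse-variance weights, although the variances were never supplied.

### 3.3 The Optimization Algorithm

Each term of the certificate suggests a move. If $\operatorname{Tr}(QH)$ is large, useful features are missing and we add them. If $\lambda k-2R$ is large, the current features cost more than they explain and we shrink them. Algorithm 1 takes the better of the two moves.

> **Algorithm 1: Calibrated Feature Growing and Shrinking**
>
> **Input:** the data, $\alpha$, $\delta\in(0,m/N]$, and an iteration count $T$.
>
> 1. Set $\Sigma^0=0$.
> 2. For $\ell=0,1,\dots,T$:
>    - Solve Eq. (4) for every task at $\Sigma^\ell$, and form $M$, $H$, $Q$ and $\mathcal V(\Sigma^\ell)$.
>    - Let $\Sigma^{\ell+1}$ be whichever of $\Sigma^\ell+M^{-1/2}QM^{-1/2}$ and $\Sigma^\ell/2$ has the smaller value of $\Phi$.
> 3. Let $\widehat\Sigma$ be the iterate with the smallest certificate.
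>
> **Output:** $\widehat\Sigma$ and $W(\widehat\Sigma)$.

An iteration uses a constant number of ridge regressions per task. Each is an $n_i\times n_i$ linear system, because
$$\mathbf w_i(\Sigma)=\Sigma_\delta X_i^T(n_iI+X_i\Sigma_\delta X_i^T)^{-1}\mathbf y_i,\qquad \Sigma_\delta=\Sigma(I+\delta\Sigma)^{-1}.$$
The matrix updates are entrywise in feature selection. In subspace learning, they require a constant number of $d\times d$ eigendecompositions.

**Theorem 2.** *On the event of Lemma 1, every iteration satisfies*
$$\Phi(\Sigma^\ell)-\Phi(\Sigma^{\ell+1})\ge c\,\mathcal V(\Sigma^\ell).$$

**Proof.** Write $\Sigma=\Sigma^\ell$, and first consider shrinking. Using $\mathbf w_i(\Sigma)$ as a trial point in Eq. (4) gives $q_i(\Sigma/2)\le q_i+\pi_i^2$. The log-determinant changes by $\log\det(I-(I-M)/2)\le-k/2$. Hence
$$\Phi(\Sigma)-\Phi(\Sigma/2)\ge(\lambda k-2R)/2. \tag{16}$$

Next let $\Sigma'=\Sigma+M^{-1/2}QM^{-1/2}$ and $j=\operatorname{rank}Q$. With $C_4=2C_1^2+3$, we claim that
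$$\Phi(\Sigma)-\Phi(\Sigma')\ge\operatorname{Tr}(QH)/(2C_4). \tag{17}$$
This is trivial if $j=0$, so assume $j\ge1$. The log-determinant increases by $j\log2$.

Let $\bar{\mathbf h}_i=Q\mathbf h_i/\|Q\mathbf h_i\|$, or $\mathbf 0$ if $Q\mathbf h_i=\mathbf 0$. Define
$$\mathbf v_i=M^{-1/2}\bar{\mathbf h}_i,\qquad \mathbf d_i=M^{1/2}\bar{\mathbf h}_i,\qquad \beta_i=\mathbf v_i^TA_i^T(I+A_i\Sigma A_i^T)^{-1}A_i\mathbf v_i.$$
Then $\Sigma'\succeq\Sigma+\mathbf v_i\mathbf v_i^T$ and $\langle\mathbf g_i,\mathbf v_i\rangle^2=q_i\|Q\mathbf h_i\|^2$. The Sherman–Morrison formula and the Cauchy–Schwarz inequality give, respectively,
$$\frac{q_i(\Sigma')}{q_i}\le1-\frac{\|Q\mathbf h_i\|^2}{1+\beta_i},\qquad \|Q\mathbf h_i\|^2\le\beta_i. \tag{18}$$
The number $\beta_i$ is the minimum of $\|A_i(\mathbf v_i-\mathbf w)\|^2+\mathbf w^T\Sigma^+\mathbf w$ over $\mathbf w\in\operatorname{range}\Sigma$. The trial point $\mathbf w=\Sigma M\mathbf v_i$ shows that
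$$\beta_i\le\|A_i\mathbf d_i\|^2+1\le\|X_i\mathbf d_i\|^2/n_i+2.$$

Every $\mathbf d_i$ lies in the image of the unit ball under $(M^{1/2}QM^{1/2})^{1/2}$. Apply Lemma 1(c) with $S=M^{1/2}QM^{1/2}$ to the set
$$J=\{i:\|X_i\mathbf d_i\|^2>2C_1^2n_i\}.$$
This gives $n(J)\le pj$ and $\sum_{i\in J}\|X_i\mathbf d_i\|^2\le2C_1^2pj$. Consequently, $\sum_{i\in J}n_i\|Q\mathbf h_i\|^2\le C_4pj$.

Outside $J$ we have $1+\beta_i\le C_4$. Taking logarithms in Eq. (18) and summing, we obtain
$$\Phi(\Sigma)-\Phi(\Sigma')\ge\frac{\operatorname{Tr}(QH)}{C_4}-pj-\lambda j\log2\ge\frac{\operatorname{Tr}(QH)}{C_4}-2\lambda j.$$
Since $\operatorname{Tr}(QH)\ge\alpha\lambda j$, choosing $\alpha_0\ge4C_4$ proves Eq. (17). Eqs. (16) and (17) prove the theorem. □

Combining this descent property with the statistical analysis gives linear convergence down to the statistical error.

**Theorem 3.** *Let $L=\log(2Nd/\delta)$ and $T\ge CL\log(2+N/p)$. On the event of Lemma 1, Algorithm 1 returns $\widehat\Sigma$ with $\mathcal V(\widehat\Sigma)\le\mathcal B$. Consequently,*
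$$\mathcal L(W(\widehat\Sigma))\le C\mathcal B.$$

**Proof.** Lemma 1(c), with a single task and $S=I$, gives $\|A_i\|^2\le Cpd$. Dropping the last term and the range constraint in Eq. (4) bounds $q_i$ from below, and the trial point $\mathbf w=\mathbf 0$ bounds it from above:
$$\frac{\delta\|\mathbf b_i\|^2}{\|A_i\|^2}\le q_i(\Sigma)\le\|\mathbf b_i\|^2. \tag{19}$$
Thus $\log q_i$ varies by at most $CL$ over $\mathcal K$. In particular, $\Phi$ is coercive and has a minimizer $\Sigma^\circ$, which satisfies $\mathcal V(\Sigma^\circ)=0$.

Put $G_\ell=\Phi(\Sigma^\ell)-\Phi(\Sigma^\circ)$. By Eq. (19), $G_0\le CNL$. Let $\ell_0$ be the first index with $\mathcal V(\Sigma^{\ell_0})\le\mathcal B$. Since $\mathcal B\ge1$, Theorem 2 gives the preliminary bound $\ell_0\le CNL$.

We next bound the size of the iterates. Since $Q\preceq H$, a growing step increases $\operatorname{Tr}\Sigma$ by
$$\operatorname{Tr}(M^{-1}Q)\le\operatorname{Tr}(M^{-1}H)=\sum_in_i\frac{\|\mathbf g_i+\mathbf w_i(\Sigma)\|^2}{q_i}\le2N\Big(\max_i\|A_i\|^2+\frac1\delta\Big).$$
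Hence $\log(1+\|\Sigma^\ell\|)\le CL$ for $\ell\le\ell_0$. The scalar inequality
$$\log(1+x)\le\frac{x}{1+x}\big(1+\log(1+x)\big),\qquad x\ge0,$$
then gives $\log\det(I+\Sigma^\ell)\le CL\,k(\Sigma^\ell)$.

Now compare the data terms at $\Sigma^\ell$ and $\Sigma^\circ$. For a task that is regular at both points, apply Eq. (13) twice; the reference value $\|\mathbf e_i+\mathbf f_i\|^2$ does not depend on $\Sigma$. For every other task, apply Eq. (19). Using Eq. (15) at both points, we obtain, for $\ell<\ell_0$,
$$G_\ell\le CL\big(\mathcal B+\mathcal V(\Sigma^\ell)\big)\le2CL\,\mathcal V(\Sigma^\ell).$$
By Theorem 2,
$$G_{\ell+1}\le G_\ell-c\max\{\mathcal B,\;G_\ell/L\}.$$
Within $CL\log(2+N/p)$ such iterations, the gap falls below $\mathcal BL$. At most $CL$ more can follow, because the gap is nonnegative. Thus $\ell_0\le T$, and Theorem 1 completes the proof. □

**Remark 3.** The algorithm uses neither $r$ nor any $\sigma_i$. If $\delta\|\mathbf w_i^\star\|^2\le\sigma_i^2$, then $s_i^2\le2\sigma_i^2$, so a large signal-to-noise ratio affects only the iteration count, and only logarithmically. Noiseless tasks are recovered to relative error $\sqrt\delta$, apart from tasks holding $O(\mathcal B)$ samples in total, however noisy the other tasks are.

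### 3.4 Discussion

The ingredients of Eq. (5) have earlier sources. Representing shared features by a positive semidefinite matrix follows Argyriou et al. [1], and the log-determinant is a standard surrogate for the rank [6]. Logarithms of quadratic forms give Tyler's estimator its scale invariance [19]. Nie et al. [16] combine the square-root loss with a logarithmic penalty on singular values.

The closest objective that we know is that of Ji et al. [8]. They integrate out the noise variance of each task in a sparse Bayesian model, and obtain essentially our data term for diagonal $\Sigma$. Their penalty is a sum of design-dependent log-determinants, and they do not prove an error bound of the present kind.

Guarantees for all stationary points are usually derived from restricted strong convexity, as in Loh and Wainwright [12]. That condition fails in subspace learning when $n_i<d$, since a rank-one error can lie in the kernel of one design. Lemma 1(b) replaces it. The lemma uses a standard symmetrization and contraction argument, as in Mendelson [14]. The new steps are Eq. (9), which places errors of arbitrarily different sizes in one ellipsoid, and Eq. (15), which uses stationarity to bound the size of that ellipsoid.

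Tripuraneni et al. [18] control the local minima of a factorized objective, under a common noise level and task diversity, with at least order $r^4$ samples per task. Giving up a few columns in exchange for dropping incoherence has a precedent in the partial matrix completion of Kelner et al. [9].

Our analysis has three limitations. The constant $\alpha$ depends on the design constant $K$, and we have not optimized it. The iteration bound assumes exact arithmetic. Finally, the results concern Eq. (5), and we do not determine the calibrated risk of the convex models in [7, 11].

## 4. MINIMAX OPTIMALITY

We now show that knowing the noise levels would not improve the rate. The proof adapts the standard arguments of Assouad and Fano to the capped loss.

**Theorem 4.** *Let $n_i=n$ and $\boldsymbol\zeta_i=\mathbf 0$. Let the designs be standard Gaussian, and let $\boldsymbol\epsilon_i\sim\mathcal N(\mathbf 0,\varsigma_i^2I)$ independently, with known $\varsigma_i>0$. Assume $r\le\min\{m,d\}$ in subspace learning and $r\le\sqrt d$ in feature selection. For every estimator, there is an admissible $W^\star$ with $\|\mathbf w_i^\star\|\le\varsigma_i$ such that*
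$$\mathbb E\sum_in\min\left\{1,\frac{\|\widehat{\mathbf w}_i-\mathbf w_i^\star\|^2}{\varsigma_i^2}\right\}\ge c_0\min\{N,rp\},$$
*where $c_0>0$ is an absolute constant.*

**Proof.** Rescale the responses so that all $\varsigma_i=1$. Form $b$ disjoint groups of $g$ tasks, and give any remaining tasks zero weights. The tasks of a group share a vector whose first $h$ entries are independent random signs times $\tau$, and whose other entries are zero. The groups are independent, and
$$\tau^2=\min\{1/(4gn),\,1/h\}.$$
Flipping one sign changes the law of the data by Kullback–Leibler divergence $2gn\tau^2\le1/2$. By Pinsker's inequality, any estimate of that sign is wrong with probability at least $1/4$.

Since $h\tau^2\le1$, the capped error of a task is at least $\tau^2$ times its number of wrong signs. The expected loss is therefore at least
$$nbg\,h\tau^2/4=\min\{bh/16,\;nbg/4\}.$$
The choice $(b,g,h)=(m,1,r)$ is admissible in both settings and gives $\min\{rm/16,N/4\}$. The choice $(b,g,h)=(r,\lfloor m/r\rfloor,d)$ has rank at most $r$ and gives at least $\min\{rd/16,N/8\}$. This proves the claim for subspace learning.

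For feature selection, it remains to obtain the term $r\log d$, and we may assume $d\ge16$. Take $r$ disjoint blocks of $h=\lfloor d/r\rfloor\ge4$ coordinates. All tasks share a vector with one uniformly located entry $\tau$ in each block, where
$$\tau^2=\min\{\log h/(4N),\,1/r\}.$$
Moving one entry gives divergence $N\tau^2\le(\log h)/4$. By Fano's inequality, the largest estimated coordinate in a block is in the wrong position with probability at least $1/4$. Each such mistake contributes at least $\tau^2/2$ to the squared error.

Since $r\tau^2\le1$, the expected loss is at least $Nr\tau^2/8=\min\{r\log h/32,N/8\}$. As $h\ge\lfloor\sqrt d\rfloor$, this completes the proof. □

**Remark 4.** Theorem 3 uses the realized noise levels, but it matches Theorem 4. By Chebyshev's inequality, $\Pr(\sigma_i^2>2\varsigma_i^2)\le2/n$. Hence, if $\delta\|\mathbf w_i^\star\|^2\le\varsigma_i^2$ for all $i$, the expected loss of Algorithm 1 in the sense of Theorem 4 is at most $Crp+2m+3Ne^{-p}$. It is also at most $N$. For $N\le e^p$, the upper and lower bounds agree up to a constant factor.

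## 5. CONCLUSIONS

In this paper, we show that unknown and arbitrarily different noise levels cost only a constant factor in multi-task feature learning, under the capped calibrated loss. One smooth formulation covers shared coordinates and shared subspaces. All of its stationary points attain the known-noise minimax rate, and a simple algorithm reaches that rate in polylogarithmically many iterations. It remains open whether the same efficiency is possible when the noise level also varies between the samples of a task.

## APPENDIX

### A. Proof of Lemma 1

Call a random vector *$K$-sub-Gaussian* if it satisfies the first inequality in Assumption 1.

In both settings, there is a set $\mathcal N$ of at most $9^p$ matrices of unit Frobenius norm such that $\Omega^\circ(Z)\le2\max_{B\in\mathcal N}\langle B,Z\rangle$ for all $Z$. For the spectral norm, take outer products of $1/4$-nets of the two unit spheres. For the largest row norm, place a $1/2$-net of the unit sphere of $\mathbb R^m$ in each row.

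Consequently, if $Z$ has independent $K$-sub-Gaussian columns, then for all $\tau>0$,
$$\mathbb E\,e^{\tau\Omega^\circ(Z)}\le9^pe^{2\tau^2K^2}. \tag{20}$$

**Part (a).** Conditionally on the noise, the columns of $\Xi$ are independent and $K$-sub-Gaussian. Eq. (20) with $\tau=\sqrt p/K$ and Markov's inequality give
$$\Pr\big(\Omega^\circ(\Xi)>6K\sqrt p\big)\le e^{-p}.$$

**Part (b).** Let $\mathbf x_{il}$ be row $l$ of $X_i$, and put
$$Y=\sup_{\Omega(D)\le1}\ \sum_{i,l}n_i^{-1/2}\Big(\mathbb E|\langle\mathbf x_{il},\mathbf d_i\rangle|-|\langle\mathbf x_{il},\mathbf d_i\rangle|\Big).$$
We use the contraction principle in the following form [10, Theorem 4.12 and its proof]. For independent random signs $\varepsilon_a$, a bounded set $\mathcal T$ and a convex increasing function $F$,
$$\mathbb EF\Big(\sup_{\mathbf t\in\mathcal T}\sum_a\varepsilon_a|t_a|\Big)\le\mathbb EF\Big(\sup_{\mathbf t\in\mathcal T}\sum_a\varepsilon_at_a\Big).$$
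Symmetrization followed by this inequality gives $\mathbb Ee^{\tau Y}\le\mathbb Ee^{2\tau\Omega^\circ(Z)}$, where $Z$ has columns $n_i^{-1/2}\sum_l\varepsilon_{il}\mathbf x_{il}$. These columns are independent and $K$-sub-Gaussian. Taking $\tau=\sqrt p/(2K)$ and using Eq. (20), we obtain
$$\Pr(Y>12K\sqrt p)\le e^{-p}.$$
Part (b) follows by homogeneity, the second inequality in Assumption 1, and $\|X_i\mathbf d_i\|\ge n_i^{-1/2}\sum_l|\langle\mathbf x_{il},\mathbf d_i\rangle|$.

**Part (c).** We use Talagrand's comparison inequality [20, Theorems 8.5.5 and 8.6.1]. Suppose that $\mathbf z$ is $K$-sub-Gaussian and that $\mathcal T$ is a subset of the unit ball containing the origin. Then, with probability at least $1-2e^{-u^2}$,
$$\sup_{\mathbf x\in\mathcal T}\langle\mathbf z,\mathbf x\rangle\le C_0K\,(w(\mathcal T)+u).$$
Here $C_0$ is absolute, and $w(\mathcal T)$ is the expectation of the same supremum for a standard Gaussian vector.

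Fix a nonempty set $J$, an integer $j$, and a unit vector $(\mathbf t_i)_{i\in J}\in\mathbb R^{n(J)}$. Let $\mathbf z$ consist of all entries of $(X_i)_{i\in J}$. Let $\mathcal T$ consist of the arrays
$$\big(\mathbf t_i(S^{1/2}\mathbf u_i)^T\big)_{i\in J},$$
with $S$ and $\mathbf u_i$ as in the statement. This set contains the origin and lies in the unit ball.

Let $\Gamma$ be a standard Gaussian $d\times m$ matrix with columns $\Gamma_i$. By Eq. (2), Eq. (20) and Jensen's inequality,
$$w(\mathcal T)=\mathbb E\sup_{S,(\mathbf u_i)}\sum_{i\in J}\big\langle\Gamma_i,\;\|\mathbf t_i\|S^{1/2}\mathbf u_i\big\rangle\le\sqrt j\;\mathbb E\,\Omega^\circ(\Gamma)\le5\sqrt{pj}.$$

Set $u^2=2n(J)+4pj$. Take a union bound over $J$, over $j$, and over a $1/2$-net of the unit sphere of $\mathbb R^{n(J)}$ with at most $5^{n(J)}$ points. The total failure probability is at most
$$2^{m+1}\sum_{j\ge1}e^{-4pj}\le e^{-p}.$$
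The norm of a vector is at most twice its largest inner product with the net, so part (c) follows for a suitable $C_1(K)$. A union bound over the three parts completes the proof. □
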